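\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tP}{\widetilde{P}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[Strong converse bounds without reverse hypercontractivity]{Strong converse bounds without reverse hypercontractivity: classical-quantum testing against independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

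\begin{abstract}
We study distributed testing against independence, in which Alice observes a memoryless source on a finite alphabet, Bob holds finite-dimensional quantum systems, and Charlie must decide whether the two are correlated. Charlie receives all of Bob's systems, but only a classical message of limited rate from Alice. Cheng, Datta and Rouz\'e obtained a second-order strong converse bound for this task from the tensorization of quantum reverse hypercontractivity. We give a short, direct proof of their bound, with smaller constants and for every blocklength. We condition the classical data on acceptance of the null hypothesis, and then remove Bob's systems one at a time using the operator Jensen inequality. The same argument gives a single-letter bound for the classical-quantum image size problem.
\end{abstract}

\maketitle

\section{Introduction}

In network information theory, the data needed for a task are spread over several users, who communicate at limited rates. A weak converse describes what these users cannot achieve with vanishing error, and it often follows from the chain rule for entropy. A \emph{strong converse} says that nothing is gained, to first order, by tolerating a fixed error probability $\eps<1$. A \emph{second-order} strong converse bound limits the gain at blocklength $n$ to $O(1/\sqrt n)$. Such bounds are harder to prove, particularly when some of the data are quantum.

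Cheng, Datta and Rouz\'e \cite{CDR} proved a bound of this kind for distributed hypothesis testing with a classical-quantum (c-q) source. They followed the classical method of Liu, van Handel and Verd\'u \cite{LHV}, and relied on the quantum reverse hypercontractivity theorem of Beigi, Datta and Rouz\'e \cite{BDR}. The purpose of this paper is to show that a telescoping sum and textbook matrix inequalities suffice.

\subsection{Testing against independence under a communication constraint}

Let $Q$ be a probability distribution with full support on a finite set $\cX$. Let $(\rho_x)_{x\in\cX}$ be states of a finite-dimensional system $Y$, and put
\[
\rho_{XY}:=\sum_x Q(x)\,|x\rangle\langle x|\otimes\rho_x,\qquad \rho:=\sum_xQ(x)\rho_x .
\]
Alice holds $X^n$, Bob holds $Y^n$, and the hypotheses are
\[
\mathsf H_0:\ \rho_{XY}^{\otimes n},\qquad\qquad \mathsf H_1:\ (\rho_X\otimes\rho)^{\otimes n},
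\]
where $\rho_X$ is the marginal of $\rho_{XY}$ on $X$. Alice applies a stochastic map $P_{W|X^n}$ with values in a set $\cW$, where $\log|\cW|\le nr$, and sends the result $w$ to Charlie. He also receives $Y^n$, and accepts $\mathsf H_0$ according to a test $0\le T_w\le\Id$ on $Y^n$. Write $P(x^n,w):=Q^{\otimes n}(x^n)P_{W|X^n}(w|x^n)$ and $\rho_{x^n}:=\rho_{x_1}\otimes\dots\otimes\rho_{x_n}$. The probabilities that he accepts $\mathsf H_0$, under $\mathsf H_0$ and under $\mathsf H_1$, are
\begin{equation}\label{eq:errors}
A:=\sum_{x^n,w}P(x^n,w)\Tr[\rho_{x^n}T_w],\qquad
\beta:=\sum_{x^n,w}P(x^n,w)\Tr[\rho^{\otimes n}T_w].
\end{equation}
Let $\beta_{r,\infty}(n,\eps)$ be the infimum of the type-II error $\beta$ over all such schemes with type-I error $1-A\le\eps$. We compare its exponent with the information bottleneck function
\[
\theta(r):=\sup_{P_{U|X}:\ I(U;X)\le r}I(U;Y),
\]
where $U$ is a finite random variable obtained from $X$ through the classical channel $P_{U|X}$.

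Our results are the following.
\begin{itemize}
\item For all $r>0$, $\eps\in(0,1)$ and $n\ge1$, with $L:=\log\frac1{1-\eps}$, we prove (Theorem~\ref{theo:main}) that
\[
-\frac1n\log\beta_{r,\infty}(n,\eps)\le\theta(r)+K\sqrt{\frac Ln}+\frac{2L}n,
\]
where $K$ is explicit and depends only on $\rho_{XY}$. This implies the main strong converse theorem of Cheng, Datta and Rouz\'e \cite[Theorem 10]{CDR}, including its constants. As in their proof, Alice's message is classical. The bound is false for quantum messages (Appendix~\ref{app:quantum}).
\item From the same key inequality, Proposition~\ref{prop:key}, we obtain a single-letter c-q image size bound (Theorem~\ref{theo:image}), which corresponds to \cite[Theorem 12(ii)]{CDR}.
\end{itemize}
We do not treat the other results of \cite{CDR}, namely the Stein exponents of fully quantum sources, the multi-letter image size bound and source coding.

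\medskip
\textbf{Layout of the paper:} Section~\ref{sec:notation} fixes notation and states the three standard inequalities that we use. Section~\ref{sec:sc} discusses earlier methods and contains the proofs. Section~\ref{sec:conclusions} concludes.

\section{Notations and Definitions}\label{sec:notation}

Logarithms are natural, Hilbert spaces are finite-dimensional, and random variables take finitely many values. For $G\ge0$ we write $\|G\|_\alpha:=(\Tr G^\alpha)^{1/\alpha}$. The relative entropy is $D(\tau\|\sigma):=\Tr[\tau(\log\tau-\log\sigma)]$, and we use the same symbol for probability distributions.

Every $\rho_x$ is supported in the support of $\rho$, so we may assume $\rho>0$. As in \cite{CDR}, let
\[
\eta:=\max_x\frac1{Q(x)},\qquad \gamma:=\max_x\|\rho_x\rho^{-1}\|_\infty .
\]
Since $\rho^{-1/2}\rho_x\rho^{-1/2}$ has the same eigenvalues as $\rho_x\rho^{-1}$, we have $\rho_x\le\gamma\rho$ for all $x$. This is the only property of $\gamma$ that we need. It implies $\gamma\ge1$.

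For a distribution $p$ on $\cX$, put $\Lambda(p):=\sum_xp(x)\rho_x$. It is convenient to describe a channel $P_{U|X}$ by its posterior $p=P_{X|U}(\cdot|U)$. This is a \emph{random distribution} with mean $Q$, and every random distribution with mean $Q$ arises in this way. Since $I(U;X)=\E D(p\|Q)$ and $I(U;Y)=\E D(\Lambda(p)\|\rho)$,
\begin{equation}\label{eq:theta}
\theta(r)=\sup\big\{\E D(\Lambda(p)\|\rho)\ :\ \E p=Q,\ \ \E D(p\|Q)\le r\big\}.
\end{equation}

We use the following standard facts.
\begin{itemize}
\item \emph{Operator Jensen inequality} \cite{Choi,HP}. If $s\in(0,1)$, $Z_j\ge0$, and the linear maps $V_j$ satisfy $\sum_jV_j^*V_j=\Id$, then
\begin{equation}\label{eq:jensen}
\sum_jV_j^*Z_j^sV_j\le\Big(\sum_jV_j^*Z_jV_j\Big)^s .
\end{equation}
\item \emph{Lieb--Thirring inequality} \cite{LT}. If $M,N\ge0$ and $q\ge1$, then
\begin{equation}\label{eq:LT}
\Tr\big[(N^{1/2}MN^{1/2})^q\big]\le\Tr[M^qN^q].
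\end{equation}
\item \emph{Data processing} \cite{Lin}. For every distribution $p$ on $\cX$,
\begin{equation}\label{eq:DPI}
D(\Lambda(p)\|\rho)\le D(p\|Q).
\end{equation}
\end{itemize}

\section{Second order converses via the operator Jensen inequality}\label{sec:sc}

For classical $Y$, Ahlswede and Csisz\'ar \cite{AC} proved the strong converse by blowing up the acceptance region. In \cite{LHV}, blowing up is replaced by the action of a Markov semigroup on the test, which gives a correction of order $1/\sqrt n$. The quantum version in \cite{CDR} needs reverse hypercontractivity for products of depolarizing semigroups. That theorem rests in turn on a quantum Stroock--Varopoulos inequality and a tensorized modified logarithmic Sobolev inequality \cite{BDR}. The argument in \cite{CDR} also uses a reverse H\"older inequality, a variational formula, expurgation, a typical set and Lagrange duality. We use none of these to prove Theorem~\ref{theo:main}.

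We know of no other earlier proof of the c-q bound. Related later work treats distributed quantum testing at zero rate \cite{SHCB}, and strong converses for the capacities of general quantum channels, by quantum blowing up \cite{BT} or by continuity of R\'enyi capacities \cite{CT}.

A different classical method, due to Gu and Effros \cite{GE} and to Tyagi and Watanabe \cite{TW}, conditions all variables on success and then repeats the weak converse. See \cite{HWS} for its use in testing against independence. A quantum system cannot be conditioned in this way, so we condition only $(X^n,W)$. We then have a test that need not accept with probability close to one, and we handle it by a letter-by-letter estimate in a Schatten norm.

That estimate, Lemma~\ref{lemm:holder}, is a dual form of the inequality behind King's multiplicativity theorem for entanglement-breaking channels \cite{King}. Wilde, Winter and Yang \cite{WWY} used King's theorem to prove a strong converse for those channels. Accumulating a R\'enyi quantity one letter at a time is also familiar from Oohama's work on the classical one-helper problem \cite{Ooh} and from entropy accumulation \cite{DFR}. Our contribution is to combine these ideas in Proposition~\ref{prop:key} and to derive the bound from it.

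\subsection{Two matrix inequalities}

Throughout this section, a parameter $t\in(0,1]$ determines
\[
\alpha:=1+t,\qquad s:=\frac t{1+t},\qquad\text{so that}\quad \alpha(1-s)=1,\quad \alpha s=t .
\]

\begin{lemm}[H\"older's inequality for the partial trace]\label{lemm:holder}
For $S\ge0$ on $\cH_1\otimes\cH_2$ and $G\ge0$ on $\cH_2$,
\[
\Tr_2\big[(\Id\otimes G)\,S^s\big]\le\|G\|_\alpha\,(\Tr_2S)^s .
\]
\end{lemm}

\begin{proof}
By continuity and scaling, we may assume that $G=\sum_jg_j|j\rangle\langle j|$ in an orthonormal basis, with $g_j>0$ and $\sum_jg_j^\alpha=1$. Apply \eqref{eq:jensen} with $V_j=g_j^{\alpha/2}\,\Id\otimes|j\rangle$ and $Z_j=g_j^{-\alpha}S$. Since $\alpha(1-s)=1$, this gives $\sum_jg_j\langle j|S^s|j\rangle\le\big(\sum_j\langle j|S|j\rangle\big)^s$, which is the claim.
\end{proof}

The second lemma compares the sandwiched R\'enyi divergence of a single letter with its relative entropy. It is a variant of an estimate in \cite{TCR}, and its proof uses the distribution of Nussbaum and Szko{\l}a \cite{NS}.

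\begin{lemm}[One-letter estimate]\label{lemm:letter}
Let $\tau$ and $\sigma>0$ be states with $\tau\le\gamma\sigma$. Then $D(\tau\|\sigma)\le\log\gamma$, and
\[
\log\big\|\sigma^{-s/2}\tau\sigma^{-s/2}\big\|_\alpha\le s\big(D(\tau\|\sigma)+(\gamma-1)t\big).
\]
\end{lemm}

\begin{proof}
Take spectral decompositions $\tau=\sum_j\tau_j|u_j\rangle\langle u_j|$ and $\sigma=\sum_k\sigma_k|v_k\rangle\langle v_k|$, omitting zero eigenvalues. Let $Z$ take the value $\log(\tau_j/\sigma_k)$ with probability $\tau_j|\langle u_j|v_k\rangle|^2$. Then
\[
\E Z=D(\tau\|\sigma),\qquad \E\e^{-Z}\le1,\qquad
\E\e^{Z}=\Tr[\tau^2\sigma^{-1}]\le\|\tau^{1/2}\sigma^{-1}\tau^{1/2}\|_\infty\le\gamma .
\]
Jensen's inequality gives the first claim. For real $z$, the bound $\e^{-tz}\ge1-tz$ and a comparison of power series give
\[
\e^{tz}-1-tz\le\e^{tz}+\e^{-tz}-2\le t^2(\e^z+\e^{-z}-2).
\]
Hence, by \eqref{eq:LT},
\[
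\big\|\sigma^{-s/2}\tau\sigma^{-s/2}\big\|_\alpha^\alpha\le\Tr[\tau^{1+t}\sigma^{-t}]=\E\e^{tZ}\le1+tD(\tau\|\sigma)+(\gamma-1)t^2 .
\]
Take logarithms, use $\log(1+y)\le y$, and divide by $\alpha$.
\end{proof}

\subsection{Testing against independence when Bob has no rate constraint}

\begin{theo}[Second-order strong converse]\label{theo:main}
Let $r>0$, $\eps\in(0,1)$ and $L:=\log\frac1{1-\eps}$. For every $n\ge1$, the optimal type-II error with classical messages of rate $r$ satisfies
\begin{equation}\label{eq:main}
-\frac1n\log\beta_{r,\infty}(n,\eps)\le\theta(r)+\Big(\sqrt{2\eta}\,\log(\gamma\eta)+2\sqrt{\gamma-1}\Big)\sqrt{\frac Ln}+\frac{2L}n .
\end{equation}
\end{theo}

\begin{remark}
The upper bound in \cite[Theorem 10]{CDR}, stated for $n>3\eta\log\frac{4|\cX|}{1-\eps}$, is
\[
\theta(r)+\left(2\log(\gamma\eta)\sqrt{3\eta\log\frac{4|\cX|}{1-\eps}}+2\sqrt{2\gamma\log\frac4{1-\eps}}\right)\frac1{\sqrt n}+\frac2n\log\frac4{1-\eps}.
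\]
Each term is at least the corresponding term of \eqref{eq:main}. This remains true if the bound of \cite{CDR} is read in bits. Indeed, rewriting \eqref{eq:main} with binary logarithms multiplies its two square-root terms by $\sqrt{\ln2}<1$ and $1/\sqrt{\ln2}<\sqrt2$, respectively.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Fix a scheme with $A\ge1-\eps=\e^{-L}$, in the notation of \eqref{eq:errors}. Put $a(x^n,w):=\Tr[\rho_{x^n}T_w]$ and $b(w):=\Tr[\rho^{\otimes n}T_w]$. Note that $a\le1$ and $a\le\gamma^nb$. The proof has three steps.

\medskip
\noindent\textbf{Step 1.} We condition on acceptance. From now on, let $(X^n,W)$ have the law
\[
\tP(x^n,w):=\frac{P(x^n,w)\,a(x^n,w)}A\le\e^LP(x^n,w),
\]
and put $\kappa:=D(\tP\|P)\ge0$. By definition, $\kappa=\E\log a-\log A$. By Jensen's inequality, $\E\log b-\kappa=\E\log(bP/\tP)\le\log\beta$. Therefore
\begin{equation}\label{eq:step1}
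-\E\log a\le L-\kappa,\qquad -\log\beta\le\kappa-\E\log b .
\end{equation}

\medskip
\noindent\textbf{Step 2.} We pass to a single letter. Let $p_i$ be the conditional law of $X_i$ given $(W,X^{i-1})$. Let $J$ be uniform on $\{1,\dots,n\}$ and independent of $(X^n,W)$. Put $p:=p_J$ and $\bar p:=\E p$. Thus $p$ is the posterior of the usual auxiliary variable $(W,X^{J-1},J)$.

Apply Proposition~\ref{prop:key} below to $\sigma=\rho$, the test $T_w$, and the law of $X^n$ given $W=w$. Averaging over $w$ and using the concavity of the square root, we get
\[
-\E\log b\le n\,\E D(\Lambda(p)\|\rho)-\E\log a+2\sqrt{n(\gamma-1)(-\E\log a)} .
\]
With $d:=L/n$, this and \eqref{eq:step1} give
\begin{equation}\label{eq:step2}
-\frac1n\log\beta\le\E D(\Lambda(p)\|\rho)+2\sqrt{(\gamma-1)d}+d .
\end{equation}

Since $\tP_{X^n}\le\e^LQ^{\otimes n}$, we have $D(\tP_{X^n}\|Q^{\otimes n})\le L$. The classical chain rule and $I(W;X^n)\le\log|\cW|$ give
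\begin{equation}\label{eq:rate}
\E D(p\|Q)=\frac1n\Big(I(W;X^n)_{\tP}+D(\tP_{X^n}\|Q^{\otimes n})\Big)\le r+d .
\end{equation}
Convexity of $D(\cdot\|Q)$ and subadditivity of Shannon entropy give
\begin{equation}\label{eq:marginal}
D(\bar p\|Q)\le\frac1n\sum_{i=1}^nD(\tP_{X_i}\|Q)\le\frac1nD(\tP_{X^n}\|Q^{\otimes n})\le d .
\end{equation}

\medskip
\noindent\textbf{Step 3.} By \eqref{eq:rate} and \eqref{eq:marginal}, $p$ nearly satisfies the two constraints in \eqref{eq:theta}. We enforce them by mixing, which is also the idea behind \cite[Lemma B.2]{LHV}.

Let $\lambda:=\min_xQ(x)/\bar p(x)\in(0,1]$, attained at $x_0$, so that $\bar p(x_0)\ge Q(x_0)\ge1/\eta$. All terms in $D(\bar p\|Q)=\sum_x\big(\bar p(x)\log\frac{\bar p(x)}{Q(x)}-\bar p(x)+Q(x)\big)$ are nonnegative. Keeping only the term $x_0$, we find
\begin{equation}\label{eq:lambda}
d\ge\bar p(x_0)\,(\lambda-1-\log\lambda)\ge\frac{(1-\lambda)^2}{2\eta}.
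\end{equation}
Since $\lambda\bar p\le Q$, there is a distribution $R$ with $Q=\lambda\bar p+(1-\lambda)R$. Using an independent coin, let $p'$ equal $p$ with probability $\lambda$, and $R$ otherwise. Then $\E p'=Q$. We have $D(R\|Q)\le\log\eta$, and $D(\Lambda(p)\|\rho)\le\log\gamma$ by Lemma~\ref{lemm:letter}. Hence
\begin{equation}\label{eq:mix}
\begin{split}
\E D(p'\|Q)&\le\E D(p\|Q)+(1-\lambda)\log\eta,\\
\E D(\Lambda(p')\|\rho)&\ge\E D(\Lambda(p)\|\rho)-(1-\lambda)\log\gamma .
\end{split}
\end{equation}

In particular, $\E D(p'\|Q)\le r+h$ with $h:=d+(1-\lambda)\log\eta$. By \eqref{eq:DPI}, also $\E D(\Lambda(p')\|\rho)\le r+h$. Now replace $p'$ by $Q$, independently, with probability $h/(r+h)$. The result satisfies both constraints in \eqref{eq:theta}, so
\[
\theta(r)\ge\frac r{r+h}\,\E D(\Lambda(p')\|\rho)\ge\E D(\Lambda(p')\|\rho)-h\ge\E D(\Lambda(p)\|\rho)-d-(1-\lambda)\log(\gamma\eta).
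\]
By \eqref{eq:lambda}, $1-\lambda\le\sqrt{2\eta d}$. Substituting into \eqref{eq:step2} proves \eqref{eq:main}.
\end{proof}

We now state and prove the inequality used in Step 2. We allow a general reference state, since this does not change the proof.

\begin{prop}[Telescoping bound]\label{prop:key}
Let $\sigma>0$ be a state and $\gamma$ a number such that $\rho_x\le\gamma\sigma$ for all $x$. Let $X^n$ have any law on $\cX^n$, and let $p_i$ be the conditional law of $X_i$ given $X^{i-1}$. If $0\le T\le\Id$ is a test on $Y^n$ and $\ell:=-\E\log\Tr[\rho_{X^n}T]$ is finite, then
\begin{equation}\label{eq:key}
-\log\Tr[\sigma^{\otimes n}T]\le\sum_{i=1}^n\E D(\Lambda(p_i)\|\sigma)+\ell+2\sqrt{n(\gamma-1)\ell}\,.
\end{equation}
Here $\rho_{X^n}$ is the random state equal to $\rho_{x^n}$ when $X^n=x^n$.
\end{prop}

\begin{proof}
Fix $t\in(0,1]$. Define positive semidefinite operators $G_x$ on $Y$ and $S_i$ on $Y^i$ by
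\[
G_x:=\sigma^{-s/2}\rho_x\sigma^{-s/2},\qquad
S_n:=\Big((\sigma^{\otimes n})^{s/2}\,T\,(\sigma^{\otimes n})^{s/2}\Big)^{1/s},\qquad
S_{i-1}:=\Tr_{Y_i}S_i ,
\]
and consider the nonnegative random variables
\[
F_i:=\Tr\big[(G_{X_1}\otimes\dots\otimes G_{X_i})\,S_i^s\big],\qquad 0\le i\le n .
\]
At the two ends of this sequence,
\begin{equation}\label{eq:ends}
F_n=\Tr[\rho_{X^n}T],\qquad
F_0=(\Tr S_n)^s\le\big(\Tr[\sigma^{\otimes n}T^{1/s}]\big)^s\le\big(\Tr[\sigma^{\otimes n}T]\big)^s,
\end{equation}
by \eqref{eq:LT} and $T\le\Id$.

Given $X^{i-1}$, the mean of $G_{X_i}$ is $G:=\sigma^{-s/2}\Lambda(p_i)\sigma^{-s/2}$. Apply Lemma~\ref{lemm:holder} to $S_i$ and $G$, and take the trace against $G_{X_1}\otimes\dots\otimes G_{X_{i-1}}\ge0$. This gives
\[
\E[F_i\,|\,X^{i-1}]\le\big\|\sigma^{-s/2}\Lambda(p_i)\sigma^{-s/2}\big\|_\alpha\,F_{i-1}.
\]
Since $F_n>0$ almost surely, downward induction shows that every $F_i$ is almost surely positive. Concavity of the logarithm and Lemma~\ref{lemm:letter} now yield
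\[
\E\log F_i-\E\log F_{i-1}\le s\big(\E D(\Lambda(p_i)\|\sigma)+(\gamma-1)t\big).
\]
Sum over $i$, insert \eqref{eq:ends}, and multiply by $1/s=1+1/t$. The result is
\[
-\log\Tr[\sigma^{\otimes n}T]\le\sum_{i=1}^n\E D(\Lambda(p_i)\|\sigma)+\ell+\frac\ell t+n(\gamma-1)t .
\]
If $\ell<n(\gamma-1)$, taking the infimum over $t\in(0,1]$ gives \eqref{eq:key}. If $\ell\ge n(\gamma-1)$, then $\rho_{x^n}\le\gamma^n\sigma^{\otimes n}$ gives directly
\[
-\log\Tr[\sigma^{\otimes n}T]\le\ell+n\log\gamma\le\ell+n(\gamma-1)\le\ell+\sqrt{n(\gamma-1)\ell}\,.\qedhere
\]
\end{proof}

\subsection{The classical-quantum image size problem}

The image size problem asks how small $\Tr[\sigma^{\otimes n}T]$ can be if $T$ accepts $\rho_{x^n}$ with probability at least $\delta$ for many sequences $x^n$. For $c>0$, let
\[
\Delta^\star(\sigma,c):=\sup_{p:\ \E p=Q}\E\big[c\,D(\Lambda(p)\|\sigma)-D(p\|Q)\big].
\]
For $\sigma=\rho$, the next theorem gives the inequality of \cite[Theorem 12(ii)]{CDR}, with $\eta$ in place of $\eta^{c+1}$. For other reference states, our constant $\gamma$ is measured against $\sigma$.

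\begin{theo}[Single-letter image size bound]\label{theo:image}
Let $\sigma>0$ be a state and $\gamma$ a number such that $\rho_x\le\gamma\sigma$ for all $x$. Let $\eps\in(0,1)$ and $n>3\eta\log\frac{|\cX|}\eps$. There is a set $\cC_n\subseteq\cX^n$ with $Q^{\otimes n}(\cC_n)\ge1-\eps$ that has the following property. For every $c>0$, every $\delta\in(0,1)$ and every test $T$ for which $\cA:=\{x^n\in\cC_n:\Tr[\rho_{x^n}T]\ge\delta\}$ is nonempty,
\begin{align*}
\log Q^{\otimes n}(\cA)-c\log\Tr[\sigma^{\otimes n}T]
&\le n\Delta^\star(\sigma,c)+\log(\gamma^c\eta)\sqrt{3n\eta\log\frac{|\cX|}\eps}\\
&\qquad+2c\sqrt{n(\gamma-1)\log\frac1\delta}+c\log\frac1\delta .
\end{align*}
\end{theo}

\begin{proof}
Put $\xi:=\big(\frac{3\eta}n\log\frac{|\cX|}\eps\big)^{1/2}<1$. As in \cite{LHV,CDR}, let $\cC_n$ consist of the sequences whose empirical distribution is at most $(1+\xi)Q$. By the Chernoff bound, the letter $x$ violates this condition with probability at most $\e^{-nQ(x)\xi^2/3}\le\eps/|\cX|$. Hence $Q^{\otimes n}(\cC_n)\ge1-\eps$.

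Apply Proposition~\ref{prop:key} to the law $Q^{\otimes n}$ conditioned on $\cA$, for which $\ell\le\log\frac1\delta$. Put $p:=p_J$, with $J$ uniform and independent as before. The chain rule gives $n\,\E D(p\|Q)=-\log Q^{\otimes n}(\cA)$. So the left-hand side in the theorem is at most
\[
n\,\E\big[c\,D(\Lambda(p)\|\sigma)-D(p\|Q)\big]+2c\sqrt{n(\gamma-1)\log\tfrac1\delta}+c\log\tfrac1\delta .
\]
The mean of $p$ is the expected empirical distribution of $X^n$, so $\lambda\,\E p\le Q$ for $\lambda:=1/(1+\xi)$. The construction leading to \eqref{eq:mix} therefore applies, with $\sigma$ in place of $\rho$. It bounds the expectation above by $\Delta^\star(\sigma,c)+(1-\lambda)\log(\gamma^c\eta)$. Since $1-\lambda\le\xi$, the theorem follows.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have proved the second-order strong converse for c-q testing against independence with classical messages by a modification of the usual weak converse. The dependence between Bob's systems is handled by one application of the operator Jensen inequality for each letter. Since Theorem~\ref{theo:main} places no restriction on $n$ or $\eps$, it also gives an exponential strong converse. If a scheme of rate $r$ has $\beta\le\e^{-n(\theta(r)+g)}$ with $g>0$, then $A\le\e^{-nd}$, where $d>0$ solves $K\sqrt d+2d=g$ and $K$ is the coefficient of $\sqrt{L/n}$ in \eqref{eq:main}. We do not claim that this exponent or the constant $K$ is optimal.

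\appendix
\section{Quantum Messages}\label{app:quantum}

The general model in \cite{CDR} lets Alice send quantum systems, whereas the proof of \cite[Theorem 10]{CDR} considers stochastic encoders. The following example shows that this restriction cannot be removed, even without shared entanglement.

Let $Q$ be uniform on $\{\pm1\}^3$, and let $\rho_x$ be the pure qubit state with Bloch vector $x/\sqrt3$, so that $\rho=\Id/2$. Put $\phi(u):=\sum_{k\ge1}\frac{u^k}{2k(2k-1)}$, a convex function on $[0,1]$. The relative entropy of $(\frac{1+m}2,\frac{1-m}2)$ with respect to the uniform distribution is $\phi(m^2)$. If $p$ has coordinate means $m_1,m_2,m_3$, then subadditivity of entropy and convexity give
\[
D(p\|Q)\ge\sum_{j=1}^3\phi(m_j^2)\ge3\,\phi\Big(\frac{m_1^2+m_2^2+m_3^2}3\Big)=3D(\Lambda(p)\|\rho).
\]
Hence $\theta(\log2)\le\frac13\log2$.

Now let Alice send one qubit in the state $\rho_{x_i}$ for each $i$, at rate $\log 2$. Charlie accepts $\mathsf H_0$ if each of these qubits, together with $Y_i$, is found in the symmetric subspace. The type-I error is zero and the type-II error is $(3/4)^n$. Since $(4/3)^3>2$, the exponent $\log\frac43$ is strictly larger than $\theta(\log2)$.

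\end{document}
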